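# Existence of Feedback Nash Equilibria in Unconstrained Linear-Quadratic Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pure-strategy equilibria of deterministic discrete-time affine-quadratic games of fixed duration, with time-varying rational data, convex costs and no constraints on states or controls. No algorithm decides whether such a game has a feedback Nash equilibrium. This holds already for linear-quadratic games with two players, three stages and fixed dimensions, for arbitrary as well as for Lipschitz strategies. With arbitrarily many players, three-stage affine-quadratic games express every existential second-order sentence about the real field, including the continuum hypothesis. With arbitrarily many players and five stages, existence combined with uniqueness of the equilibrium trajectories is undecidable too. All these games have singular stage equations. In contrast, a recursion of rank tests decides existence for at most two stages. For any number of stages, it decides the existence of subgame perfect equilibria when the players recall past states.

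# 1 Introduction

Affine-quadratic games of fixed duration are the standard solvable model of dynamic noncooperative game theory. They serve, for instance, as models of

- the interaction of monetary and fiscal policy,
- competition between firms,
- control systems with several decision makers.

Their feedback equilibria are computed by a coupled Riccati recursion, which solves one linear system per stage. If all these systems are nonsingular, there is exactly one equilibrium and it is affine (cf. Başar and Olsder (1999, Corollary 6.1) [2]). Hungerländer (2008) [8] extends the recursion to target values and to several Stackelberg followers. He closes by asking how the assumptions for unique existence are related to the matrices that define the game.

The complete answer would be a necessary and sufficient condition that can be checked on those matrices. The aims of this paper are

- to prove that no such condition exists for the existence of a feedback Nash equilibrium, even in convex linear-quadratic games with two players and three stages (cf. Theorem 3, the main result),
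- to determine the exact logical strength of this existence problem for arbitrarily many players, and to show that it stays undecidable when the equilibrium trajectories must also be unique (cf. Theorems 1 and 2),
- to transfer the main result to feedback Stackelberg games with two followers whose joint reaction need not be unique (cf. Section 3.2),
- to give an exact rank condition for players who recall past states, and for feedback games with at most two stages (cf. Theorems 4 and 5).

Two players and three stages are therefore the least possible. The negative results use time-varying data, large dimensions and singular stage equations. They concern the games that the classical sufficient condition leaves undecided.

# 2 Basic Definitions and Basic Insights

## 2.1 Basic definitions

This section fixes the model, which is that of [2, 8], and the solution concepts. A prime on a matrix or vector denotes transposition, and $|\cdot|$ is the Euclidean norm.

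### 2.1.1 Game structure

**Definition 1.** An $n$-person *affine-quadratic game* with stages $k=1,\dots,T$ has states $x_k\in\mathbb R^p$, controls $u_k^i\in\mathbb R^{m_i}$, the state equation
$$x_k=A_kx_{k-1}+\sum_jB_k^ju_k^j+s_k$$
and the stage costs
$$g_k^i=\tfrac12(x_k-\tilde x_k^i)'Q_k^i(x_k-\tilde x_k^i)+\tfrac12\sum_j(u_k^j-\tilde u_k^{ij})'R_k^{ij}(u_k^j-\tilde u_k^{ij}).$$
Player $i$ minimizes $\sum_kg_k^i$. We always assume $Q_k^i\ge0$, $R_k^{ii}>0$ and $R_k^{ij}\ge0$. The game is

- *standard* if $R_k^{ii}=I$, $R_k^{ij}=0$ for $j\ne i$, and all $\tilde u_k^{ij}$ vanish,
- *linear-quadratic* if all $s_k$, $\tilde x_k^i$ and $\tilde u_k^{ij}$ vanish,
- *rational* if all data are rational.

### 2.1.2 Solution concepts

**Definition 2.** Maps $\gamma_k^i:\mathbb R^p\to\mathbb R^{m_i}$ form a *feedback Nash equilibrium* if there are functions $V^i(k,\cdot)$, with $V^i(T+1,\cdot)=0$, that have the following property. For every $k$ and every $x_{k-1}\in\mathbb R^p$, the controls $\gamma_k^i(x_{k-1})$ are a Nash equilibrium of the *stage game* with costs
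$$g_k^i+V^i(k+1,x_k),$$
and $V^i(k,x_{k-1})$ is the resulting cost of player $i$.

This is the usual recursive condition (cf. [8, Subsection 3.1.1]).

**Definition 3.** A *closed-loop subgame perfect equilibrium* is defined in the same way, with the argument $x_{k-1}$ of $\gamma_k^i$ and $V^i(k,\cdot)$ replaced by the history $(x_0,\dots,x_{k-1})\in(\mathbb R^p)^k$.

**Definition 4.** A *feedback Stackelberg equilibrium* is defined as in Definition 2, with each stage game solved as follows. A reaction function assigns to every control of the leader a Nash equilibrium among the followers. The leader minimizes his cost given this function.

If the followers' equilibrium is always unique, this is the concept of [8, Subsection 3.2.1].

## 2.2 Basic insights

This section collects tools from optimization, logic and group theory.

### 2.2.1 Some results about quadratic costs

For vectors $a,b$ of equal dimension put
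$$\psi(a,b)=\tfrac12|a|^2+\tfrac12|a-2b|^2=|a-b|^2+|b|^2. \tag{1}$$
The first form fits a standard game in which $a$ is a control. The second shows that the best choice is $a=b$, at cost $|b|^2$.

A function $f$ on $\mathbb R^d$ is *constant along* a matrix $E$ if $f(y+Ev)=f(y)$ for all $y$ and $v$.

**Lemma 1.** *Let $P\ge0$ and let $U:\mathbb R^d\to\mathbb R$ be arbitrary. Then $v=0$ minimizes*
$$\psi(v,E'Py)+U(y+Ev)$$
*for every $y$ if and only if $f(y)=U(y)-y'Py$ is constant along $E$.*

**Proof:** Up to a term independent of $v$, the expression equals
$$f(y+Ev)+v'(I+E'PE)v.$$
This proves sufficiency. Conversely, let $v=0$ be optimal at every point. Using this at $y$ and at $y+Ev$ gives $|f(y+Ev)-f(y)|\le c|v|^2$ with a fixed $c$. Dividing the segment into $N$ equal parts improves the bound to $c|v|^2/N$. Now let $N\to\infty$. □

### 2.2.2 Some results about sentences over the real field

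An *existential second-order sentence* has the form $\exists f_1\dots\exists f_r\,\Phi$. The $f_l$ range over arbitrary real functions of finitely many real variables, and $\Phi$ is a first-order sentence in $0,1,+,\cdot,<$ and the $f_l$. Sets can be represented by functions.

The next lemma adapts the normal form of Enderton (1970) [6] and Walkoe (1970) [17].

**Lemma 2.** *From an existential second-order sentence one can compute integers $d\le m$, sets $S_1,\dots,S_m\subset\{1,\dots,d\}$ and finitely many rational quadratic forms $\Theta_l$ in $m+1$ variables with the following property. The sentence is true if and only if there is a map $\omega:\mathbb R^d\to\mathbb R^m$ such that*

1. *$\omega_j(\xi)$ depends only on the coordinates of $\xi$ in $S_j$,*
2. *$\omega_j(\xi)=\xi_j$ for $j\le d$,*
3. *$\Theta_l(1,\omega(\xi))=0$ for all $l$ and $\xi$.*

*If the sentence is true, $\omega$ can be chosen with $\omega(0)=0$.*

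**Proof:** After introducing Skolem functions, all first-order quantifiers are universal and stand in front. Treat the occurrences $f(t_1,\dots,t_k)$ of unknown functions from the inside out. For each, take a fresh tuple $\xi_S$ of universal variables, replace the occurrence by a new unknown $\omega(\xi_S)$, and add the premise $\xi_S=(t_1,\dots,t_k)$. For any two occurrences of the same symbol, require in addition that equal argument tuples give equal values.

What remains is a Boolean combination of polynomial sign conditions on $\xi$ and the unknowns. With further unknowns depending on all of $\xi$, it becomes one polynomial equation. Indeed, $a>0$ means that $az^2=1$ for some $z$, disjunctions correspond to products, and conjunctions to sums of squares.

Multiply this equation by a new coordinate of $\xi$, on which every unknown may depend. Solvability is unchanged, and all unknowns can be set to zero where that coordinate vanishes. Finally introduce unknowns for the coordinates of $\xi$ and for products, until all equations have degree at most two, and homogenize. □

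### 2.2.3 Some results about matrix groups

Let $\mathcal A\cong\mathbb R^8$ be the algebra of pairs of real $2\times2$ matrices, with unit $\mathbf 1=(I,I)$. The matrices
$$\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a group $\mathbb F$ (Sanov (1947) [12]). Put $\Gamma=\mathbb F\times\mathbb F\subset\mathcal A$. We use the following theorem of Mihailova (1958) [10], which is also proved in [9, Section IV.4].

**Lemma 3.** *There is a finitely generated subgroup $H\subset\Gamma$ such that no algorithm decides whether an element of $\Gamma$, given as a word in the generators of $\Gamma$, lies in $H$.*

**Lemma 4.** *If $h\in\Gamma$ and $h\ne\mathbf 1$, then $|\mathbf 1-th|\ge\frac12$ for all real $t$.*

**Proof:** Some component $X$ of $h$ differs from $I$. It also differs from $-I$, since $\mathbb F$ has no torsion. As $X$ is integral with determinant one, it has an off-diagonal entry of modulus at least one.

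Suppose $|I-tX|<\frac12$. That entry gives $|t|<\frac12$. But both singular values of $tX$ exceed $\frac12$, so $t^2=\det(tX)>\frac14$, a contradiction. □

# 3 Games with Feedback Information Pattern

## 3.1 Feedback Nash equilibrium solutions

In this section the equilibrium conditions of certain three-stage games are first identified with functional equations. This result is then applied to games with arbitrarily many players, and afterwards, independently, to games with two players.

Nonsingularity of the stage equations is a common standing assumption, for example in Salizzoni, Hall and Kamgarpour (2025) [11]. For time-invariant dynamics, Huang, Yang, Cao and Mei (2025, Theorem 3.7) [7] dispense with it. They state an existence criterion in terms of the solvability of Riccati equations, based on the affine form of the strategies.

Nonlinear equilibria of linear-quadratic games were obtained by Başar (1974) [1] using memory, and by Singh and Wiszniewska-Matyszkiel (2019) [14] in the presence of constraints. Ummels and Wojtczak (2011) [16] proved undecidability for equilibria with prescribed payoffs in stochastic games of infinite duration. The games below involve no memory, constraints, noise or prescribed payoffs.

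### 3.1.1 Equilibrium conditions

**Definition 5.** A *selection problem* for $n\ge2$ players consists of

- the functions $q^1(y,w)=|w|^2$ and $q^2(y,w)=|w+Cy|^2$ of two vectors $y$ and $w$, where $C$ is a matrix,
- functions $q^i(y,w)$, $3\le i\le n$, that are nonnegative combinations of squares of affine functions,
- matrices $P^i\ge0$ and $E^i$ for $1\le i\le n$.

A *solution* is a map $y\mapsto w(y)$ such that, for every $i$,
$$q^i(y,w(y))-y'P^iy\quad\text{is constant along }E^i. \tag{2}$$

**Proposition 1.** *Every selection problem determines a standard $n$-person game with three stages that has a feedback Nash equilibrium if and only if the problem has a solution. A solution $w(\cdot)$ yields an equilibrium whose controls vanish at stages 1 and 2 and are linear in $(y,w(y))$ at stage 3.*

*Rational problems yield rational games, effectively. For $n=2$ the game is linear-quadratic.*

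**Proof:** Let $v^i$ have as many entries as $E^i$ has columns. Put
$$v=(v^1,\dots,v^n),\qquad \hat v=(v^1,0,\dots,0),\qquad \check v=v-\hat v.$$
The controls are
$$u^1=(v^1,\alpha,w),\qquad u^2=(v^2,\beta,\bar w),\qquad u^i=v^i\quad(i\ge3),$$
where $\alpha,\beta$ have the dimension of $v$, and $\bar w$ has that of $w$.

The state is $x=(y,z)$, where $z$ has the dimension of the full control vector $u$. At stages 1 and 3 the state equation stores the controls:
$$(y,z)\mapsto(y,u).$$
At stage 2 it is
$$(y,z)\mapsto\Big(y+\sum_iE^iv^i,\;0\Big), \tag{3}$$
where the $v^i$ are read from $z$. The stage costs are as follows.

| Player | Stage 1 | Stage 2 | Stage 3 |
|---|---|---|---|
| $1$ | $\psi(v^1,E^{1\prime}P^1y)+\psi(\alpha,\beta+\check v)$ | $0$ | $\psi(w,\bar w-Cy)$ |
| $2$ | $\psi(v^2,E^{2\prime}P^2y)+\psi(\beta,\alpha+\hat v)$ | $0$ | $\psi(\bar w,w+Cy)$ |
| $i\ge3$ | $\psi(v^i,E^{i\prime}P^iy)$ | $0$ | $q^i(y,w)$ |

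A control component that does not occur in the column of a stage is *idle* there. Its owner additionally pays half its square.

By (1), each cost is $\frac12|u^i|^2$ plus a nonnegative combination of squares of affine functions of the new state. Up to an irrelevant constant, such a combination is $\frac12(x-\tilde x)'Q(x-\tilde x)$ with $Q\ge0$, where $\tilde x$ is any minimizer. This gives a standard game, with rational data if the problem is rational. For $n=2$ one can take $\tilde x=0$. We now solve the game backward.

*Stage 3.* Idle controls vanish. By (1), the best-response conditions of players 1 and 2 are the same equation, $\bar w=w+Cy$. So $w$ can be selected freely at each state, and player $i$ then pays $q^i(y,w)$. Let $w(y)$ be the selection at the state $(y,0)$, and put $U^i(y)=q^i(y,w(y))$.

*Stage 2.* The controls do not affect the state and therefore vanish. Hence
$$V^i(2,(y,z))=U^i\Big(y+\sum_jE^jv^j\Big).$$

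*Stage 1.* The continuation costs depend on the controls only through $v$. So the idle controls vanish, and the best responses in $\alpha$ and $\beta$ are
$$\alpha=\beta+\check v,\qquad\beta=\alpha+\hat v.$$
These equations hold exactly when $v=0$ and $\alpha=\beta$.

The vector $\check v$ does not contain $v^1$, and $\hat v$ does not contain $v^2$. Thus the only remaining condition on player $i$ is that $v^i=0$ minimize
$$\psi(v^i,E^{i\prime}P^iy)+U^i(y+E^iv^i).$$
By Lemma 1, this holds at all states if and only if (2) holds.

Given a solution, we may therefore use $w(y)$ at every state $(y,z)$ of stage 3, and zero controls at stages 1 and 2. □

**Remark 1.** The last stage supplies an arbitrary function and the first stage tests it. The middle stage erases $\alpha$ and $\beta$, which could otherwise signal a deviation to the last stage.

**Remark 2.** Take $n=2$, $y\in\mathbb R^2$, $w\in\mathbb R$, $P^1=E^1=I$, and let $C,P^2,E^2$ vanish. Then (2) reads $w(y)^2=|y|^2+\text{const}$. The game has an equilibrium, with $w(y)=|y|$, but no affine one.

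### 3.1.2 Results for affine-quadratic games with arbitrarily many players

In this subsection Proposition 1 is combined with Lemma 2.

**Theorem 1.** *From every existential second-order sentence about the real field one can compute a rational standard three-stage affine-quadratic game that has a feedback Nash equilibrium if and only if the sentence is true. The number of players and the dimensions depend on the sentence, and the strategies are arbitrary maps.*

*Conversely, the existence of a feedback Nash equilibrium in a given rational game is such a sentence.*

**Proof:** The converse is immediate from Definition 2. For the first claim we turn the conditions of Lemma 2 into a selection problem.

Let $y=(\xi,s,t)\in\mathbb R^{d+2}$. A *fibre* is an $(s,t)$-plane with $\xi$ fixed. The vector $w$ consists of unknowns $w_0,\dots,w_m$, companions $\hat w_0,\dots,\hat w_m$, one more unknown $\check w$, and slack variables introduced below. Consider the quadratic polynomials
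$$\begin{aligned}
&sw_j+t\hat w_j\quad(0\le j\le m), &&\qquad t(w_0-1)+s\check w,\\
&w_j-\xi_jw_0\quad(1\le j\le d), &&\qquad \Theta_l(w_0,\dots,w_m).
\end{aligned} \tag{4}$$
Using $4ab=(a+b)^2-(a-b)^2$, write each polynomial $\varphi$ in (4) as $\varphi_+-\varphi_-$, where $\varphi_\pm$ are nonnegative combinations of squares of affine functions. Give $\varphi$ a slack variable $\sigma_\varphi$. With a constant $K>0$ fixed below, we require:

(a) for $1\le j\le m$, both $w_j^2$ and $(w_j+1)^2$ are constant along the directions $\xi_l$, $l\notin S_j$;

(b) for each $\varphi$, both functions $\varphi_\pm+\sigma_\varphi^2-K(s^2+t^2)$ are constant on each fibre.

Each single requirement has the form (2) and is assigned to a player $i\ge3$ of its own. The matrices $C,P^1,P^2,E^1,E^2$ are zero.

*A solution makes the sentence true.* By (b), each polynomial in (4) is constant on each fibre. Those in the first line vanish at $(s,t)=(0,0)$, and hence everywhere.

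At $(s,t)=(1,0)$ this gives $w_0=\dots=w_m=0$. So the polynomials in the second line vanish there, and hence everywhere.

At $(s,t)=(0,1)$ we get $w_0=1$. Thus $\omega_j(\xi)=w_j(\xi,0,1)$ satisfies conditions 2 and 3 of Lemma 2. Condition 1 follows by subtracting the two functions in (a).

*A true sentence gives a solution.* Let $\chi=1$ if $|s|<|t|$, and $\chi=0$ otherwise. Put $w_0=\chi$ and $w_j=\chi\,\omega_j(\xi)$ for $j\ge1$. Put
$$\hat w_j=\begin{cases}-w_js/t&\text{if }\chi=1,\\0&\text{otherwise,}\end{cases}\qquad
\check w=\begin{cases}t/s&\text{if }\chi=0,\ s\ne0,\\0&\text{otherwise.}\end{cases}$$
Then (a) holds and all polynomials (4) vanish, so $\varphi_+=\varphi_-$.

All these unknowns are bounded on each fibre. Each affine function occurring in $\varphi_+$ is therefore a fixed linear form in $(s,t)$ plus a term bounded on each fibre. Consequently
$$\varphi_+\le K(s^2+t^2)+\Omega_\varphi(\xi)$$
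with finite $\Omega_\varphi(\xi)$ and with a constant $K$ computable from those linear forms alone. The choice
$$\sigma_\varphi=\big(K(s^2+t^2)+\Omega_\varphi(\xi)-\varphi_+\big)^{1/2}$$
satisfies (b). Proposition 1 completes the proof. □

**Corollary 1.** *There is a rational standard three-stage affine-quadratic game that has a feedback Nash equilibrium, in arbitrary strategies, if and only if the continuum hypothesis holds.*

**Proof:** We use Sierpiński's (1934) form of the hypothesis [13]. Consider the following sentence. There are a set $\mathcal N\subset\mathbb R$, whose distinct elements have distance at least one, and a function $f$ such that
$$\forall a\ \forall b\ \exists j\in\mathcal N:\quad f(a,j)=b\ \text{ or }\ f(b,j)=a.$$

Under the hypothesis, well-order $\mathbb R$ with countable initial segments. Take $\mathcal N=\mathbb N$, and let $f(a,\cdot)$ enumerate $a$ and its predecessors.

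If the hypothesis fails, suppose that $\mathcal N$ and $f$ exist, and take $X\subset\mathbb R$ of cardinality $\aleph_1$. Since $\mathcal N$ is countable, some $b$ lies outside $f(X\times\mathcal N)$. Then $X\subset f(\{b\}\times\mathcal N)$, which is impossible. Now apply Theorem 1. □

If ZFC is consistent, it thus neither proves nor refutes that this game has an equilibrium (cf. [5]). The next theorem adds uniqueness.

**Theorem 2.** *From every existential second-order sentence one can compute a rational standard five-stage affine-quadratic game with the following properties. If the sentence is false, the game has no feedback Nash equilibrium. If it is true, the game has one, and all feedback Nash equilibria generate the same controls and states from each initial state.*

**Proof:** *Step 1: an enlarged three-stage game.* Fix an integer $N$. In the proof of Theorem 1, add coordinates $r\in\mathbb R$, $\eta\in\mathbb R^N$ and $\zeta\in\mathbb R^{N\times N}$ to $y$. The fibres remain the $(s,t)$-planes.

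Add unknowns $\bar\eta,\vartheta\in\mathbb R^N$ and $w_*\in\mathbb R$. Each of their components receives a companion and a polynomial of the first kind in (4). Add to the second line of (4) the components of
$$\bar\eta-w_0\eta,\qquad\zeta\bar\eta-w_*\vartheta.$$
Impose (a) on $w_*$ for the directions $r$ and $\eta$. Call the resulting game $\mathcal G$.

As before, a solution exists only if the sentence is true, and every solution satisfies $\zeta\eta=w_*\vartheta$ at $(s,t)=(0,1)$. Since $w_*$ does not depend on $\eta$,
$$w_*=0\ \Longrightarrow\ \zeta=0\qquad\text{at }(s,t)=(0,1). \tag{5}$$
If the sentence is true, we extend the earlier solution by
$$\bar\eta=\chi\eta,\qquad w_*=\chi|\zeta|^2,\qquad \vartheta=\chi\,\zeta\eta/|\zeta|^2,$$
with $\vartheta=0$ for $\zeta=0$. Companions and slacks are defined as before.

Let $\ell$ be the line on which $r$ is free, $t=1$, and all other coordinates of $y$ vanish. Take $\omega(0)=0$. On $\ell$ we then have $w_0=1$, and all other unknowns except the slacks vanish. On the fibres through $\ell$, the unknowns other than the slacks are bounded by one, and $r$ does not occur in $\varphi_\pm$.

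On these fibres $\Omega_\varphi$ can therefore be taken to be a computable constant. Enlarging it makes $\sigma_\varphi$ a computable integer on $\ell$. So we can compute a rational vector $w^\circ$, with $w_*^\circ=0$, such that some solution equals $w^\circ$ on $\ell$ whenever the sentence is true.

*Step 2: two more stages.* An equilibrium play of $\mathcal G$ from a given state is determined by $\alpha$ at its first stage and $w$ at its last. Let $c$ run through the scalar components of these two vectors. Let $c^\circ$ be zero for components of $\alpha$, and the corresponding entry of $w^\circ$ otherwise.

There are $O(N)$ such components, because $w$ has $O(N)$ entries and the $E^i$ have $O(N)$ columns in total. Choose $N$ so that twice their number is at most $N^2$.

For each $c$ add two players, called *inspectors*. At the stage where $c$ is chosen, they pay $(c-c^\circ)^2$ and $(c-c^\circ+r)^2$, respectively. Put $P^i=0$ for the first and $P^i=1$ for the second. Add two further players with controls $\tilde\alpha,\tilde\beta$, whose dimension is the number of inspectors. They incur no costs in $\mathcal G$, apart from those of their idle controls.

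Two stages are placed in front of $\mathcal G$.

- The first stores the controls in the state. Inspector $i$ chooses $\tilde v^i\in\mathbb R$ and pays $\psi(\tilde v^i,P^ir)$. The two further players pay $\psi(\tilde\alpha,\tilde\beta+\tilde v)$ and $\psi(\tilde\beta,\tilde\alpha)$.
- The second produces the initial state of $\mathcal G$. It replaces $r$ by $r+\sum_i\tilde v^i$, sets $\zeta$ equal to $\tilde\alpha$ padded with zeros, sets $t=1$, and erases everything else.

All controls not mentioned are idle.

*Step 3: the equilibria.* In any equilibrium, the last three stages give an equilibrium of $\mathcal G$, so the sentence is true. At the first stage, the two further players force $\tilde v=0$ and $\tilde\alpha=\tilde\beta$.

Consider the inspector who pays $(w_*+r)^2$. Since $w_*$ does not depend on $r$, a deviation to $v$ changes his cost by $2v^2+2vw_*$. Hence $w_*=0$, and (5) gives $\tilde\alpha=\tilde\beta=0$.

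Thus the play always enters $\mathcal G$ on $\ell$, and every point of $\ell$ occurs. Deviations of inspectors stay on $\ell$. By Lemma 1, both $(c-c^\circ)^2$ and $(c-c^\circ+r)^2-r^2$ are constant on $\ell$. Therefore $r(c-c^\circ)$ is constant, and its value at $r=0$ is zero. So $c=c^\circ$ for $r\ne0$, and then for all $r$. This determines the whole play.

Conversely, let the sentence be true. Use zero controls at the first four stages and the solution from Step 1 at the last. By Lemma 1 and Proposition 1, this is an equilibrium. □

**Remark 3.** The truth of existential second-order sentences is undecidable, for instance by Theorems 1 and 3. Hence so is the existence of an equilibrium with unique trajectories in five-stage games. Theorem 2 does not claim uniqueness of the strategies off the equilibrium trajectories.

### 3.1.3 Special case: Linear-quadratic games with two players

With two players only two conditions (2) are available. We use them to impose coupled inequalities on two unknown functions. These resemble Lyapunov inequalities for products of matrices, a setting in which Blondel and Tsitsiklis (2000) [4] proved boundedness to be undecidable.

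**Theorem 3.** *There are a family $\mathcal G(\theta)$, $\theta\in\mathbb R^8$, of standard two-person three-stage linear-quadratic games and a computable sequence $\theta_1,\theta_2,\ldots\in\mathbb Q^8$ such that:*

1. *The dimensions are fixed, and the matrix entries are polynomials in $\theta$ with rational coefficients.*
2. *Each $\mathcal G(\theta_\nu)$ either has no feedback Nash equilibrium at all, or has one whose strategies are globally Lipschitz and positively homogeneous of degree one.*
3. *The set of $\nu$ for which there is no equilibrium is recursively enumerable but not decidable.*

*In particular, existence is undecidable in every class of strategies that contains the globally Lipschitz ones.*

**Proof:** *Step 1: the games.* Let $h_1,\dots,h_r$ generate the group $H$ of Lemma 3, and let this list be closed under inversion. Choose an integer $\kappa\ge2$ with $|h_jz|\le\kappa|z|$ for all $j$ and all $z\in\mathcal A$.

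Define an orthogonal sum $Y=Y_0\oplus\dots\oplus Y_{r+2}$, linear maps $L,M:Y\to\mathcal A$ and numbers $\lambda_j$ by the following table, in which $z\in Y_j$ and $\theta\in\mathcal A$.

| $j$ | $Y_j$ | $Lz$ | $Mz$ | $\lambda_j$ |
|---|---|---|---|---|
| $0$ | $\mathcal A$ | $z$ | $z$ | $1/5$ |
| $1,\dots,r$ | $\mathcal A$ | $h_jz$ | $z$ | $4\kappa^2+j$ |
| $r+1$ | $\mathbb R$ | $z\theta$ | $0$ | $4\kappa^2+r+1$ |
| $r+2$ | $\mathbb R$ | $0$ | $z\mathbf 1$ | $4\kappa^2+r+2$ |

Write $y=z_0+\dots+z_{r+2}$ with $z_j\in Y_j$, and put $\tau=z_{r+2}$. The unknown $w$ lies in $Y\times\mathbb R$, and $Y$ is identified with $Y\times\{0\}$. Let $C$ act on $Y_j$ as multiplication by $\lambda_j-1$.

With a rational $\delta>0$ fixed in Step 3, put
$$y'P^1y=|y|^2,\qquad y'P^2y=|y+Cy|^2+\delta\tau^2.$$
Let $\iota:\mathcal A\to Y_0\subset Y$ be the inclusion, and put $E^1=I-\iota M$ and $E^2=I-\iota L$. Since $M\iota=L\iota=I$, these are projections onto $\ker M$ and $\ker L$.

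Let $\mathcal G(\theta)$ be the game of Proposition 1 for this selection problem. Claim 1 follows from its construction. The game has an equilibrium if and only if there are a map $w(\cdot)$ and functions $F,G:\mathcal A\to\mathbb R$ such that, for all $y$,
$$\begin{aligned}
|w(y)|^2&=|y|^2+G(My),\\
|w(y)+Cy|^2&=|y+Cy|^2+\delta\tau^2+F(Ly).
\end{aligned} \tag{6}$$

Enumerate the words in the generators of $\Gamma$. If the $\nu$-th word represents $h$, put $\theta_\nu=h/|h|^2$. This vector is rational and has norm at most one. From now on let $\theta=\theta_\nu$.

*Step 2: if $h\in H$, there is no equilibrium.* Suppose that (6) holds. For $y\in Y_j$ put $e=w(y)-y$. Then
$$G(My)=|e|^2+2e'y,\qquad F(Ly)+\delta\tau^2=|e|^2+2\lambda_je'y,$$
and hence
$$F(Ly)+\delta\tau^2-\lambda_jG(My)=(1-\lambda_j)|e|^2.$$
The four rows of the table give, for all $z\in\mathcal A$ and $t\in\mathbb R$,
$$G(z)\le5F(z),\qquad F(h_jz)\le\lambda_jG(z)\quad(1\le j\le r), \tag{7}$$
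$$F(t\theta)\le\lambda_{r+1}G(0),\qquad F(0)+\delta t^2\le\lambda_{r+2}G(t\mathbf 1). \tag{8}$$

By (8), $F$ is bounded above on the line $\mathbb Rh$. By (7), if $F$ is bounded above on a line $\mathbb Rz$, then so is $G$, and $F$ is bounded above on each line $\mathbb Rh_jz$. Since $h^{-1}$ is a product of the $h_j$, it follows that $G$ is bounded above on $\mathbb R\mathbf 1$. This contradicts the second inequality in (8).

*Step 3: if $h\notin H$, there is an equilibrium.* Let $D(z)$ be the distance from $z\in\mathcal A$ to the cone
$$\{t\bar hh:\ t\in\mathbb R,\ \bar h\in H\}.$$
The function $D$ is 1-Lipschitz and satisfies
$$D(tz)=|t|D(z),\qquad D(\theta)=0,\qquad D(h_jz)\le\kappa D(z),\qquad D(\mathbf 1)\ge\tfrac12.$$
The last inequality is Lemma 4, since $\bar hh\ne\mathbf 1$ for all $\bar h\in H$.

Put
$$a(y)=\big(D(Ly)^2+\tau^2\big)^{1/2},\qquad b(y)=D(My).$$
These functions are positively homogeneous of degree one, with Lipschitz constants bounded independently of $\nu$. By the table,
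$$a=b\ \text{ on }Y_0,\qquad a\le\kappa b\ \text{ on }Y_j\quad(j\ge1). \tag{9}$$

We solve (6) with $F=G=\delta D^2$. Write $c=Cy$, so that $|c|\ge\frac45|y|$. The equations (6) are then equivalent to
$$|w|^2=|y|^2+\delta b^2,\qquad w'c=\pi,\qquad\text{where }\ \pi=c'y+\tfrac\delta2(a^2-b^2).$$
They are solved by $w(0)=0$ and, for $y\ne0$,
$$w(y)=\Big(\frac{\pi c}{|c|^2},\ \frac{\sqrt\Delta}{|c|}\Big),\qquad\Delta=|c|^2(|y|^2+\delta b^2)-\pi^2, \tag{10}$$
provided that $\Delta\ge0$.

Expanding gives
$$\Delta=\Delta_0+\delta\Delta_1-\tfrac14\delta^2(a^2-b^2)^2, \tag{11}$$
where
$$\Delta_0=|c|^2|y|^2-(c'y)^2,\qquad\Delta_1=|c|^2b^2-(c'y)(a^2-b^2).$$
By homogeneity we may assume $|y|=1$. Choose $j$ with $|z_j|$ maximal and put $\rho=|y-z_j|$. In the rest of this step, the constants in $O(\cdot)$ depend only on $r$ and $\kappa$. In particular $a,b=O(1)$.

Distinct $\lambda_i$ differ by at least one, so Lagrange's identity gives
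$$\Delta_0=\sum_{i<l}(\lambda_i-\lambda_l)^2|z_i|^2|z_l|^2\ge|z_j|^2\rho^2\ge\frac{\rho^2}{r+3}.$$
Since $|z_j|^2=1-\rho^2$, we have $c'y=\lambda_j-1+O(\rho^2)$ and $|c|^2=(\lambda_j-1)^2+O(\rho^2)$. Therefore
$$\Delta_1=(\lambda_j-1)(\lambda_jb^2-a^2)+O(\rho^2).$$

If $j\ge1$, then (9) and the Lipschitz property give $a^2\le2\kappa^2b^2+O(\rho^2)$. As $\lambda_j-1\ge4\kappa^2$,
$$\lambda_jb^2-a^2=(a^2+b^2)+(\lambda_j-1)b^2-2a^2\ge a^2+b^2-O(\rho^2).$$
If $j=0$, then in the same way $b^2\le2a^2+O(\rho^2)$, and
$$(\lambda_0-1)(\lambda_0b^2-a^2)=\tfrac4{25}\big(a^2+b^2+2(2a^2-b^2)\big)\ge\tfrac4{25}(a^2+b^2)-O(\rho^2).$$

In both cases $\Delta_1\ge\frac4{25}(a^2+b^2)-O(\rho^2)$. Moreover $(a^2-b^2)^2=O(a^2+b^2)$. Inserting these estimates in (11) yields
$$\Delta\ge\Big(\frac1{r+3}-O(\delta)\Big)\rho^2+\delta\Big(\frac4{25}-O(\delta)\Big)(a^2+b^2).$$
We fix a sufficiently small rational $\delta>0$, depending only on $r$ and $\kappa$. Then, for some $\varepsilon>0$,
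$$\Delta\ge\varepsilon(\rho^2+a^2+b^2)\ge0. \tag{12}$$
So (10) solves (6), and it is positively homogeneous of degree one.

*Step 4: the solution is Lipschitz.* We work on the shell $\frac12<|y|<2$, where (12) holds with a smaller $\varepsilon$.

The polynomial $\Delta_0$ is nonnegative and vanishes on $Y_j$. Its gradient therefore vanishes on $Y_j$, and $\nabla\Delta_0=O(\rho)$. Every other term of (11) contains a factor $a^2$ or $b^2$, so its gradient is $O(a+b)$ almost everywhere. By (12),
$$|\nabla\Delta|=O(\sqrt\Delta)\quad\text{almost everywhere.}$$

The locally Lipschitz functions $\sqrt{\Delta+\epsilon}$, $\epsilon>0$, thus have uniformly bounded gradients. Letting $\epsilon\to0$ shows that $\sqrt\Delta$, and with it $w$, is locally Lipschitz on the shell with a uniform constant. By homogeneity, $w$ is globally Lipschitz.

Proposition 1 now gives claim 2. There is no equilibrium exactly when $h\in H$. This condition is recursively enumerable, and it is undecidable by Lemma 3. This is claim 3. □

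**Corollary 2.** *Some rational standard two-person three-stage linear-quadratic game has a Lipschitz feedback Nash equilibrium but no semialgebraic one. In particular, it has no equilibrium that is affine on each of finitely many polyhedral pieces.*

**Proof:** Bound the number and the degrees of the real polynomials that describe the graphs of the strategies. The existence of an equilibrium within these bounds is a first-order sentence about the real field. Such sentences are decidable (Tarski (1951) [15]).

So the set of $\nu$ for which $\mathcal G(\theta_\nu)$ has a semialgebraic equilibrium is recursively enumerable. By Theorem 3, the set of $\nu$ for which it has a Lipschitz equilibrium contains this set and is not recursively enumerable. The two sets therefore differ. □

## 3.2 Feedback Stackelberg equilibrium solutions

With one leader and one follower, every game of Definition 1 has a unique feedback Stackelberg equilibrium (cf. [8, Subsection 3.2.3]). This section shows the effect of a second follower.

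**Corollary 3.** *For rational standard three-stage linear-quadratic games of fixed dimensions with one leader and two followers, the existence of a feedback Stackelberg equilibrium in the sense of Definition 4 is undecidable.*

**Proof:** Take the players of $\mathcal G(\theta_\nu)$ as followers. Add a leader whose control does not enter the state equation and whose stage cost is half its squared norm.

The followers' stage games do not depend on this control. So their strategies in any Stackelberg equilibrium form a feedback Nash equilibrium of $\mathcal G(\theta_\nu)$. Conversely, a feedback Nash equilibrium defines reaction functions that ignore the leader, and his optimal control is then zero. Now apply Theorem 3. □

**Remark 4.** The leader's cost does not depend on the followers' controls. Corollary 3 therefore also holds if ties between reactions are broken for or against the leader.

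# 4 Games with Closed-Loop Perfect State Information Pattern

This chapter shows that existence becomes a matter of linear algebra when past states are recalled. First an exact condition is derived for any number of stages. Then it is shown to govern feedback equilibria of two-stage games as well.

## 4.1 Results for affine-quadratic games with arbitrarily many players

Multiple equilibria at later stages can be used as threats at earlier ones. This idea is familiar from finitely repeated games (cf. Benoît and Krishna (1985) [3]). In affine-quadratic games such a threat either costs a player nothing or can be made arbitrarily severe.

We construct, backward in $k$, sets of control sequences $(u_k,\dots,u_T)$ of the form
$$\mathcal U_k(x)=a_k(x)+D_k,$$
where $a_k$ is affine and $D_k$ is a linear subspace. The set $\mathcal U_{T+1}(x)$ contains only the empty sequence.

Suppose that $\mathcal U_{k+1}$ is given. The cost to player $i$ of the sequence $U=(u_{k+1},\dots,u_T)$ from the state $x_k$ can be written as
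$$|\Psi^iU+\ell^i(x_k)|^2$$
with a matrix $\Psi^i$ and an affine map $\ell^i$. Call player $i$ *exposed* at stage $k$ if $\Psi^iD_{k+1}\ne\{0\}$. If he is not exposed, his cost has a single value $W^i(x_k)$ on $\mathcal U_{k+1}(x_k)$, and $W^i$ is convex and quadratic.

Consider the following linear system in $x_k$, the controls $u_k^i$ and costate vectors $\mu^i$:
$$\begin{aligned}
&x_k=A_kx+\sum_jB_k^ju_k^j+s_k,\\
&R_k^{ii}(u_k^i-\tilde u_k^{ii})+B_k^{i\prime}\mu^i=0&&\text{for all }i,\\
&\mu^i=Q_k^i(x_k-\tilde x_k^i)+\nabla W^i(x_k)&&\text{for }i\text{ not exposed}.
\end{aligned} \tag{13}$$
The costates of the exposed players are free. With $S^i=B_k^i(R_k^{ii})^{-1}B_k^{i\prime}$, elimination gives
$$\Lambda_kx_k+\sum_{i\text{ exposed}}S^i\mu^i=A_kx+c_k, \tag{14}$$
where
$$\Lambda_k=I+\sum_{i\text{ not exposed}}S^i(Q_k^i+\nabla^2W^i),$$
$$c_k=s_k+\sum_iB_k^i\tilde u_k^{ii}-\sum_{i\text{ not exposed}}S^i\big(\nabla W^i(0)-Q_k^i\tilde x_k^i\big).$$
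Thus (13) is solvable for every $x$ if and only if
$$\operatorname{im}A_k+\mathbb Rc_k\ \subset\ \operatorname{im}\Lambda_k+\sum_{i\text{ exposed}}\operatorname{im}B_k^i. \tag{15}$$

If (15) fails, the recursion stops. Otherwise let $\mathcal U_k(x)$ consist of all $(u_k,U)$ such that $u_k$ belongs to a solution of (13) and $U\in\mathcal U_{k+1}(x_k)$. The graph of $\mathcal U_k$ is an affine subspace that projects onto $\mathbb R^p$. So $\mathcal U_k$ again has the required form.

**Theorem 4.** *A game as in Definition 1 has a closed-loop subgame perfect equilibrium if and only if (15) holds for $k=T,\dots,1$. In that case $\mathcal U_1(x_0)$ is exactly the set of equilibrium control sequences from $x_0$.*

**Proof:** We show by backward induction, as long as (15) holds, that $\mathcal U_k(x)$ is the set of equilibrium control sequences of the subgame that starts at stage $k$ from $x$.

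**Basis:** For $k=T+1$ there is nothing to prove.

**Inductive step:** An equilibrium of the subgame consists of controls $u_k$ and a continuation equilibrium for every possible $x_k$. These continuations can be chosen independently of one another, because the history is recalled.

A player who is not exposed has the continuation cost $W^i(x_k)$ under every such choice. His problem is convex, and his equations in (13) are necessary and sufficient for optimality.

An exposed player can vary his control along $\ker B_k^i$ without changing the history. Optimality along this kernel means $R_k^{ii}(u_k^i-\tilde u_k^{ii})\in\operatorname{im}B_k^{i\prime}$, which is his equation in (13). Hence (13) is necessary. In particular, if (15) fails, then some subgame has no equilibrium, and neither has the game.

Conversely, take a solution of (13) and any $U\in\mathcal U_{k+1}(x_k)$. A real vector space is not a finite union of proper subspaces. So there is $d\in D_{k+1}$ with
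$$\Psi^id\ne0\quad\text{for all exposed }i. \tag{16}$$
At $x_k$, continue with an equilibrium that generates $U$. At each $\bar x\ne x_k$, continue with one that generates $a_{k+1}(\bar x)+t\,d$. Choose $t=t(\bar x)$ so large that every exposed player's continuation cost exceeds his whole cost under $(u_k,U)$.

Stage costs are nonnegative, so no exposed player gains by changing the state. By (13), he does not gain from a deviation that preserves it. The other players act optimally by (13) as well. □

**Remark 5.** For rational data, existence can be decided by Gaussian elimination. For $k$ running from $T$ down to 1:

1. Restrict each quadratic form $\Psi^{i\prime}\Psi^i$ to $D_{k+1}$ to find the exposed players.
2. Compute $W^i$, $\Lambda_k$ and $c_k$, and test (15).
3. Compute $a_k$ and $D_k$.

If every $\Lambda_k$ is invertible, nobody is ever exposed and the procedure is the classical Riccati recursion.

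## 4.2 Special case: Games with at most two stages

Every feedback Nash equilibrium is a closed-loop subgame perfect equilibrium. So (15) is always necessary for feedback equilibria, and by Theorem 3 it is not sufficient for $T=3$. For shorter games it is sufficient.

**Theorem 5.** *Let $T\le2$. A game as in Definition 1 has a feedback Nash equilibrium if and only if (15) holds at every stage.*

**Proof:** Only sufficiency for $T=2$ needs proof. If nobody is exposed at stage 1, use $\gamma_2=a_2$ and solve (13) at stage 1. Otherwise choose $d\in D_2$ as in (16) and put
$$\beta_i=|\Psi^id|^2,\qquad S=\sum_{i\text{ exposed}}\beta_iS^i,\qquad X=\operatorname{im}S=\sum_{i\text{ exposed}}\operatorname{im}B_1^i.$$

The preimage of $X$ under $\Lambda_1$ has dimension at least $\dim X$. Choose in it a subspace $X_0$ with $\dim X_0=\dim X$. Let $X_1$ be a common complement of $X_0$ and $X$, and choose $M>0$ such that $X_0$ and $X_1$ are $M$-orthogonal.

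If $z\in X_0$ and $SMz=0$, then $Mz$ is orthogonal to both $X$ and $X_1$, so $z=0$. Hence $SM:X_0\to X$ is bijective.

For $t\ge1$ use the stage-2 equilibrium
$$\gamma_2(x)=a_2(x)+t\,\phi(x)\,d,\qquad\phi(x)=(1+x'Mx)^{1/2}.$$
The players who are not exposed keep the continuation costs $W^i$. For an exposed player, the stage-1 state cost plus the continuation cost has the form
$$t^2\beta_i(1+x_1'Mx_1)+t\,\phi(x_1)\,l_i(x_1)+q_i(x_1),$$
where $l_i$ is affine, $q_i$ is quadratic, and both are independent of $t$.

Since $\nabla\phi$ is bounded and $\nabla^2\phi=O(1/(1+|x|))$, the Hessian of $\phi\,l_i$ is bounded. For large $t$ the displayed function is therefore convex, and the first-order conditions at stage 1 are sufficient. They amount to (14), with $\mu^i$ equal to the gradient of this function:
$$\Lambda_1x_1+2t^2SMx_1+\pi_t(x_1)=A_1x_0+c_1.$$
Here $\pi_t$ takes values in $X$ and has Lipschitz constant $O(t)$.

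By (15), there is $\bar x$ with $A_1x_0+c_1-\Lambda_1\bar x\in X$. Substituting $x_1=\bar x+z$ with $z\in X_0$ gives
$$2t^2SMz=(A_1x_0+c_1-\Lambda_1\bar x)-2t^2SM\bar x-\Lambda_1z-\pi_t(\bar x+z).$$
The right side lies in $X$ and has Lipschitz constant $O(t)$ in $z$, uniformly in $x_0$. Inverting $2t^2SM:X_0\to X$ gives a fixed-point equation with Lipschitz constant $O(1/t)$. For one sufficiently large $t$, the contraction principle solves it for every $x_0$. □

# 5 Conclusion

For convex affine-quadratic games with time-varying data, no computable condition on the matrices characterizes the existence of a feedback Nash equilibrium. The obstruction appears with two players and three stages, and for feedback Stackelberg equilibria with two followers. It persists when the trajectories must be unique, given five stages and arbitrarily many players. With at most two stages, or with recall of past states, the rank condition (15) is exact.

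The constructions rely on the stage (3), which erases part of the state. Whether existence remains undecidable for time-invariant data, or for invertible matrices $A_k$, is left open. So is the decidability of unique existence when uniqueness is demanded of the strategies at every state.
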